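# Quasi-Polynomial-Time Self-Training of Large-Margin Linear Classifiers from Conditionally Valid Credal Labels under Constant Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

Credal self-training supervises unlabeled instances with sets of label distributions and passes this supervision between augmented views. Its success is commonly explained by an expansion assumption. This explanation, however, does not say how to compute a good classifier, even a linear one. We give an algorithm that needs no parametric assumption on the data. Suppose that the number of classes is fixed, the Bayes classifier is linear with margin $\gamma$ in dimension $d$, augmentations preserve the Bayes label, and each class has edge expansion $\phi$. Suppose further that the initial credal labels are conditionally valid and rule out each wrong label on a fraction $\kappa$ of each class. Then excess error $\varepsilon$ is reached from unlabeled pairs in time $\exp\big(\phi^{-1}\,\mathrm{polylog}(d/(\gamma\kappa\phi\varepsilon))\big)$, which is quasi-polynomial for constant $\phi$. The algorithm fits all rounds of self-training in one convex problem, whose solution certifies that no final pseudo-label is empty. We complement this with two lower bounds for statistical query learners. In the worst case, the exponent $1/\phi$ is optimal up to logarithmic factors. If validity is only marginal, inverse polynomial error on imbalanced data can require complexity $\exp(\Omega(\sqrt d))$, even for $\phi=0.99$.

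## 1. Introduction

Self-training lets a model learn from labels that it has assigned itself. Combined with consistency regularization, which asks for the same prediction on different views of an instance, it is a standard approach to semi-supervised learning (Sohn et al., 2020). Its weak point is confirmation bias: a wrong pseudo-label becomes a training target and is then passed on to further instances (Arazo et al., 2020).

Credal self-supervised learning (Lienen and Hüllermeier, 2021) replaces each pseudo-label by a set of distributions, so that the learner can leave a label open. Lienen et al. (2023) construct these sets by conformal prediction and argue that two mechanisms then work together. Under an *expansion* assumption, consistency spreads correct labels through each class, while *validity* keeps the learner from committing to wrong ones. Their argument is informal, and they name conditional validity as a next step. A basic question thus remains. Can valid credal labels and consistency be turned into an accurate classifier at moderate computational cost, and which kind of validity does this take?

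If the graph linking each instance to its other views were known, one could pass every excluded label along the edges until a single label is left. A learner, however, only sees independent edges of this graph, and in high dimension these typically share no endpoints. It has to generalize after every step. This introduces errors, which expansion spreads as readily as correct labels. Existing analyses of expansion avoid the difficulty by assuming base learners that never make a confident mistake (Balcan et al., 2004), or by studying the global minimizer of a non-convex objective (Wei et al., 2021).

In this work, we overcome it for large-margin classifiers. We do not try to keep the intermediate pseudo-labels valid. Instead, we learn a *certificate* that propagation cannot exclude all labels of an instance. This is enough: once every wrong label has been excluded, the label that remains is the correct one. For conditionally valid initial labels and label-preserving augmentations, the resulting algorithm competes with $R$ steps of propagation on the unknown graph. For a fixed number of classes, it runs in time $\exp\big(R\,\mathrm{polylog}(dR/\gamma)\big)$, times a polynomial in the inverse accuracy. If all classes have constant expansion and the initial labels are informative on each class, this gives quasi-polynomial-time learning. The initial labels may be vacuous on most instances, and for three or more classes none of them has to single out a class.

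We further prove two lower bounds in the statistical query model, to which our algorithm belongs. The first shows that the exponential dependence on the inverse expansion is necessary. The second shows that marginal validity, the guarantee that conformal prediction supplies, can leave an exponentially hard problem on imbalanced data. In this model, conditional validity therefore lowers the worst-case complexity of self-training from exponential in a power of $d$ to quasi-polynomial.

## 2. Related Work

Learning from two views goes back to Blum and Mitchell (1998), whose analysis assumes that the views are independent given the label. Under this assumption, linear classifiers can be learned in polynomial time from a single label (Balcan and Blum, 2010). Blum and Balcan (2007) ask for efficient algorithms under weaker assumptions. Blum and Mansour (2017) give one under a relaxation of independence, for centered data with a margin.

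Expansion was introduced by Balcan et al. (2004), whose setting is closest to ours. They start from error-free confident sets and need a base learner that learns from positive examples alone, which linear classifiers in general do not have. Wei et al. (2021) use a vertex version of expansion and, unlike us, allow a constant fraction of wrong pseudo-labels, but their guarantees concern global minimizers. Guarantees for iterative algorithms are available for specific distributions, such as mixture models (Frei et al., 2022). Generic convex relaxations based on polynomial approximation take time exponential in a power of $1/\gamma$ (Shalev-Shwartz et al., 2011; Goel et al., 2017). To our knowledge, no quasi-polynomial bound was known under expansion for arbitrary distributions with a margin, even for two classes.

Our method builds on three earlier ideas. The first is the rational approximation of Newman (1964), together with the clearing of denominators by Beigel et al. (1995). It has been used to learn intersections of halfspaces (Klivans and Servedio, 2008) and to learn from bandit feedback (Beygelzimer et al., 2019). The second is the search for proofs whose premises are only checked on samples (Juba, 2013). The third is feasible interpolation, which extracts a separating function from a refutation (see Hakoniemi, 2020, for sums of squares). Our contribution is a certificate about *paths* that can be learned from independent *edges*, and its conversion into pseudo-labels.

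The lower bounds use the pairwise correlation method (Blum et al., 1994). They hide a rapidly oscillating perturbation along a secret direction, in the spirit of Diakonikolas et al. (2017) and Nasser and Tiegel (2022).

## 3. Credal Pseudo-Labeling under Expansion

In this section, we fix the assumptions on the labels, the views and the classifier.

### 3.1. Credal Labels and Validity

Let $\mu$ be a distribution on a Borel subset $\mathcal X$ of the unit ball of $\mathbb R^d$, and let $\mathcal Y$ consist of $K\ge2$ labels. Let $p^*(\cdot\mid x)$ be the true label distribution and $h^*$ a Bayes classifier. We measure a classifier by $\mathrm{err}(h)=\mu(h\ne h^*)$, which bounds its excess risk.

A possibility distribution $\pi_x:\mathcal Y\to[0,1]$ defines the credal set
$$\mathcal Q_{\pi_x}=\Big\{p:\ \sum_{y\in A}p(y)\le\max_{y\in A}\pi_x(y)\ \text{ for all non-empty }A\subseteq\mathcal Y\Big\}.$$
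We use it through the cut $\Gamma(x)=\{y:\pi_x(y)>\delta\}$ at a level $\delta<1/K$. The labels are *marginally valid* if $\Pr(Y\notin\Gamma(X))\le\delta$. They are *conditionally valid* if this holds given $X=x$ for almost every $x$, as it does whenever $\mathcal Q_{\pi_x}$ contains $p^*(\cdot\mid x)$. Since $p^*(h^*(x)\mid x)\ge1/K>\delta$, conditional validity implies $h^*(x)\in\Gamma(x)$ almost surely.

By a *class* we mean a set $C=\{h^*=y^*\}$ of positive mass. We call $\Gamma$ *$\kappa$-informative* if $\mu(y\notin\Gamma(x)\mid x\in C)\ge\kappa$ for every class $C$ and every $y\ne y^*$.

### 3.2. Consistency and Expansion

The learner can evaluate $\Gamma$ and observes independent unlabeled pairs of views $(x,x')\sim P$. We order the two views at random, so that $P$ is symmetric, and take $\mu$ to be its marginal. The *defect* is
$$\alpha=\max\big\{\mu(h^*(x)\notin\Gamma(x)),\ P(h^*(x)\ne h^*(x'))\big\}.$$
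It is zero if the labels are conditionally valid and the two views have the same Bayes label.

We say that $P$ has *expansion* $\phi\in(0,1]$ if, for every class $C$ and measurable $S\subseteq C$,
$$P\big(S\times(C\setminus S)\big)\ \ge\ \phi\,\frac{\mu(S)\,\mu(C\setminus S)}{\mu(C)}.\tag{1}$$
Views that are i.i.d. given the class have $\phi=1$. We write $\bar P$ for the lazy version of $P$: with probability $1/2$ it draws from $P$, and otherwise it returns $(x,x)$ with $x\sim\mu$.

### 3.3. Classifiers and Learners

For $\gamma\in(0,1]$, we call $h^*$ an *$(s,\gamma)$-classifier* if there are vectors $w_1,\dots,w_s$ of norm at most one and a map $F:\{\pm1\}^s\to\mathcal Y$ such that, for all $x\in\mathcal X$,
$$h^*(x)=F(z)\quad\text{whenever}\quad z_i\langle w_i,x\rangle>-\gamma\ \text{ for all }i.$$
Thus the label is determined by the signs of those linear forms that have magnitude at least $\gamma$.

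A binary linear classifier with margin $\gamma$ has $s=1$. A multiclass linear classifier whose weight vectors have norm at most $1/2$, and whose top score wins by $\gamma$, has $s=\binom K2$: take the pairwise differences. Arbitrary functions of $s$ large-margin halfspaces are covered as well.

A *statistical query* (SQ) learner (Kearns, 1998) accesses $P$ only by submitting functions $q:\mathcal X^2\to[-1,1]$. It receives the mean $P(q)$ up to an adversarial error, whose bound is called the tolerance.

## 4. Certified Credal Self-Training

In the following, we describe the method and state its guarantees. The proofs are given in Appendix A.

### 4.1. Overview

We construct pseudo-labels $\Gamma_0,\dots,\Gamma_R$, each assigning a subset of $\mathcal Y$ to every instance. We aim for three properties:

1. $\Gamma_0(x)\subseteq\Gamma(x)$ for most $x$.
2. $\Gamma_j(x')\subseteq\Gamma_{j-1}(x)$ for most pairs $(x,x')\sim\bar P$.
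3. $\Gamma_R(x)\ne\emptyset$ for every $x$.

The second property is credal consistency regularization. It says that any prediction supported on $\Gamma_j(x')$ has zero optimistic superset loss (Hüllermeier and Cheng, 2015) against the previous pseudo-label of the other view. The first two properties ensure that exclusions spread, but they could be met by excluding everything. The difficulty lies in meeting the third as well, and for this we fit all rounds jointly.

Consider a star with one leg per label. Leg $y$ has nodes $(y,0),\dots,(y,R)$, and the last nodes of all legs are identified as the *center*. Suppose that instances were placed on the nodes such that neighbors have the same Bayes label and $y$ is validly excluded at node $(y,0)$. Then the center could have no label at all. Our algorithm learns an algebraic proof that no such placement exists.

### 4.2. A Convex Loss for All Rounds

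Let $R\ge1$. The star has $m=KR+1$ nodes and $J=K(R+1)$ constraints, one for each tip and each edge. Put
$$\theta=\frac1{4J},\quad L=\Big\lceil\log_2\frac1\gamma\Big\rceil,\quad b=\Big\lceil\log_9\frac{2s}\theta\Big\rceil,\quad D=sb(L+1),\quad\beta=\frac\theta4\,2^{-D(L+3)}.\tag{2}$$
We use the unit feature vectors $\psi(x)=\big((x,1)/\|(x,1)\|\big)^{\otimes D}\in\mathbb R^N$, where $N=(d+1)^D$.

The parameters are symmetric matrices $G_{y,j}$, for $y\in\mathcal Y$ and $0\le j\le R$. They act on the space $(\mathbb R^N)^{\otimes m}$, which has one factor per node. A *state* on a set of nodes is a positive semidefinite matrix of trace one on the corresponding factors. For a symmetric matrix $W$ and a state $\rho$, the *contraction* $W[\rho]$ is the symmetric matrix on the remaining factors given by
$$\operatorname{tr}\big(W[\rho]\,\rho'\big)=\operatorname{tr}\big(W(\rho\otimes\rho')\big)\quad\text{for all states }\rho'.$$
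To *place* $x$ at a node means to contract with $\psi(x)\psi(x)^\top$ there. In $G_{y,0}[x]$, we place $x$ at $(y,0)$. In $G_{y,j}[x,x']$, we place $x$ at $(y,j-1)$ and $x'$ at $(y,j)$.

With the matrix hinge loss $\ell(W)=(1-\lambda_{\min}(W))_+$, the training objective is
$$\begin{aligned}\mathcal L(G)={}&\sum_y\mathbb E_\mu\Big[\mathbb 1(y\notin\Gamma(x))\,\ell\big(G_{y,0}[x]\big)\Big]+\sum_y\sum_{j=1}^R\mathbb E_{\bar P}\,\ell\big(G_{y,j}[x,x']\big)\\&+\Big(K+\lambda_{\max}\Big(\sum_{y,j}G_{y,j}\Big)\Big)_+.\end{aligned}\tag{3}$$
This function is convex. Although it concerns the whole star, each expectation involves only one pair. The smallest eigenvalue accounts for all possible contents of the nodes that were not observed.

From $G$, we read off non-conformity scores and pseudo-labels:
$$\sigma_{y,j}(x)=\max_\rho\ \lambda_{\min}\Big(\sum_{i\le j}G_{y,i}[\rho,x]\Big),\qquad\Gamma_j(x)=\{y:\sigma_{y,j}(x)<0\}.\tag{4}$$
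Here $x$ is placed at $(y,j)$, and $\rho$ ranges over the states on $(y,0),\dots,(y,j-1)$. For $j=0$, there is no $\rho$. The state stands in for a path to $x$, which the learner cannot sample. Each score is the value of a semidefinite program.

> **Algorithm 1: Certified credal self-training**
>
> **Require:** labeler $\Gamma$, unlabeled pairs from $P$, parameters $s,\gamma,R$, accuracy $\eta$.
>
> 1. Set $\Lambda=2\sqrt{JN^m}/(\theta\beta^m)$.
> 2. By projected subgradient descent, minimize (3) to within $\eta/2$ over the Frobenius ball $\|G\|\le\Lambda$.
> 3. Return the following classifier $\hat h$. On input $x$, compute each $\sigma_{y,R}(x)$ to within $1/4$, and output a label with the smallest computed score.

We measure violations of the first two properties by
$$\eta_{y,0}=\mu\big(y\in\Gamma_0(x)\setminus\Gamma(x)\big),\qquad\eta_{y,j}=\bar P\big(y\in\Gamma_j(x')\setminus\Gamma_{j-1}(x)\big),$$
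and express the cost in terms of
$$M=\exp\Big(sKR\,\log(2sKR)\,\log\frac2\gamma\,\log\frac{2d}\gamma\Big).$$

**Theorem 1 (Propagation).** *There is an absolute constant $c_1$ such that the following holds. Let $h^*$ be an $(s,\gamma)$-classifier, let $\eta,\zeta\in(0,1/2]$, and suppose that $\alpha\le\eta M^{-c_1}$. With probability at least $1-\zeta$, the output of Algorithm 1 satisfies*
$$\hat h(x)\in\Gamma_R(x)\ \text{ for every }x,\qquad\sum_y\sum_{j=0}^R\eta_{y,j}\le\eta.$$
*Training takes $(M/\eta)^{O(1)}\log(1/\zeta)$ pairs and operations, and a prediction takes $M^{O(1)}$ operations. Training can also be carried out with $(M/\eta)^{O(1)}$ statistical queries of tolerance $(\eta/M)^{O(1)}$.*

### 4.3. Conditional Validity Rules Out Confirmation Bias

Theorem 1 does not assume expansion, and it does not claim that the sets $\Gamma_j$ are valid. It nevertheless makes $\hat h$ correct on nearly all instances at which ideal propagation would succeed.

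To make this precise, let $X_0,\dots,X_R$ be the stationary Markov chain whose consecutive pairs have law $\bar P$, and put
$$H_y(x)=\Pr\big(y\notin\Gamma(X_0)\mid X_R=x\big).$$
Call $x$ *$\lambda$-resolved* if $H_y(x)\ge\lambda$ for every $y\ne h^*(x)$.

**Theorem 2 (Disambiguation).** *Let $h^*$ be an $(s,\gamma)$-classifier. Each of the following holds with probability at least $1-\zeta$.*

*(a) Under the assumptions of Theorem 1, for every $\lambda>0$,*
$$\mu\big(x\text{ is }\lambda\text{-resolved and }\hat h(x)\ne h^*(x)\big)\le\eta/\lambda.$$

*(b) Let $P$ have expansion $\phi$, let $\Gamma$ be $\kappa$-informative, and let $\varepsilon\in(0,1)$. Choose*
$$R=\Big\lceil\frac1\phi\log_2\frac{2K}{\kappa\varepsilon}\Big\rceil,\qquad\eta=\frac{\varepsilon}{K2^{R+2}}.$$
*If $\alpha\le\eta M^{-c_1}$, in particular if $\alpha=0$, then $\mathrm{err}(\hat h)\le\varepsilon$. The cost is $M^{O(1)}\log(1/\zeta)$. For fixed $s$, $K$ and $\zeta$, this is*
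$$\exp\Big(\frac1\phi\,\mathrm{polylog}\frac{2d}{\gamma\kappa\phi\varepsilon}\Big).$$

Part (a) supports the view of validity as a fallback when expansion fails. Regions that cannot be resolved do not contaminate those that can. In part (b), the exponent is polylogarithmic in $d$ and $1/\gamma$. For constant $\phi$, the bound therefore stays quasi-polynomial in feature spaces whose dimension and inverse margin are quasi-polynomial.

## 5. Lower Bounds

We now show that two features of Theorem 2 are unavoidable for SQ learners. Both results concern binary linear classifiers and deterministic labels $Y=h^*(X)$. The learner knows the family of problems and its common labeler, but receives no further labeled data. Probabilities refer to a uniformly random member of the family and to the learner's coins, for a suitable oracle, as $n\to\infty$. The constant $c>0$ is absolute. The proofs are given in Appendix B.

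### 5.1. The Cost of Weak Expansion

**Theorem 3 (Weak expansion).** *There are families with*
$$d=2n+2,\qquad\gamma=\frac1{10n},\qquad\phi=\frac1{35n},\qquad\kappa=\frac37,\qquad\alpha=0$$
*on which every learner with at most $e^{cn}$ statistical queries of tolerance $e^{-cn}$ has error at least $1/(60n)$ with probability $1-o(1)$.*

On these families, Theorem 2 gives complexity $\exp(n\,\mathrm{polylog}\,n)$. Hence the factor $1/\phi$ in its exponent cannot be replaced by any smaller power of $1/\phi$.

### 5.2. Marginal Validity Does Not Suffice

**Theorem 4 (Marginal validity).** *Let $\delta\in(0,1/2)$, possibly depending on $n$. There are families with $d=\Theta(n^2)$, $\gamma=\Omega(n^{-3})$, $\phi=0.99$, $\kappa=1/2$ and label-preserving views, with the following properties.*

*(a) The credal labels satisfy $\Pr(\pi_X(Y)\le t\mid Y)\le t$ for all $t\in[0,1]$.*

*(b) The minority class has mass $\tau=\Theta(\delta^2/n)$.*

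*(c) Every learner with at most $e^{cn}$ statistical queries of tolerance $e^{-cn}$ has error at least $(1-1/n)\tau$ with probability $1-o(1)$.*

Property (a) implies the strong validity used by Lienen et al. (2023). Yet the learner does essentially no better than ignoring the minority class. For $\delta\ge1/\mathrm{poly}(n)$, conditionally valid labels with the same parameters would allow error $\tau/100$ in quasi-polynomial time. The theorem also shows that the defect tolerated in Theorem 2(b) has to shrink with $\varepsilon$.

## 6. Conclusion

For large-margin linear classifiers with a fixed number of classes, informative and conditionally valid credal labels can be disambiguated in quasi-polynomial time, provided that the views preserve labels and have constant expansion. The key is to certify that the final pseudo-labels are non-empty, which is a convex problem even though only single edges are observed.

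The result has clear limits. The algorithm is a complexity bound and is not practical. Conditional validity is an assumption on the source of the labels. It holds for error-free coarse annotations, for example, but cannot be obtained in a non-trivial distribution-free way (Vovk, 2013). Marginal validity at level $\delta$ does give $\mu(h^*\notin\Gamma)\le K\delta$. However, calibrating at the level required by Theorem 2 would take more labels than supervised learning. Finally, it remains open whether polynomial time is possible under constant expansion.

## References

E. Arazo, D. Ortego, P. Albert, N. O'Connor, K. McGuinness. Pseudo-labeling and confirmation bias in deep semi-supervised learning. *IJCNN*, 2020.

M.-F. Balcan, A. Blum. A discriminative model for semi-supervised learning. *J. ACM*, 2010.

M.-F. Balcan, A. Blum, K. Yang. Co-training and expansion: Towards bridging theory and practice. *NIPS*, 2004.

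R. Beigel, N. Reingold, D. Spielman. PP is closed under intersection. *J. Comput. Syst. Sci.*, 1995.

A. Beygelzimer, D. Pál, B. Szörényi, D. Thiruvenkatachari, C.-Y. Wei, C. Zhang. Bandit multiclass linear classification: Efficient algorithms for the separable case. *ICML*, 2019.

A. Blum, M.-F. Balcan. Open problems in efficient semi-supervised PAC learning. *COLT*, 2007.

A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.

A. Blum, Y. Mansour. Efficient co-training of linear separators under weak dependence. *COLT*, 2017.

A. Blum, T. Mitchell. Combining labeled and unlabeled data with co-training. *COLT*, 1998.

I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

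V. Feldman, C. Guzmán, S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. *SODA*, 2017.

S. Frei, D. Zou, Z. Chen, Q. Gu. Self-training converts weak learners to strong learners in mixture models. *AISTATS*, 2022.

S. Goel, V. Kanade, A. Klivans, J. Thaler. Reliably learning the ReLU in polynomial time. *COLT*, 2017.

T. Hakoniemi. Feasible interpolation for polynomial calculus and sums-of-squares. *ICALP*, 2020.

E. Hüllermeier, W. Cheng. Superset learning based on generalized loss minimization. *ECML PKDD*, 2015.

B. Juba. Implicit learning of common sense for reasoning. *IJCAI*, 2013.

M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 1998.

A. Klivans, R. Servedio. Learning intersections of halfspaces with a margin. *J. Comput. Syst. Sci.*, 2008.

J. Lienen, C. Demir, E. Hüllermeier. Conformal credal self-supervised learning. *COPA*, PMLR 204, 2023.

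J. Lienen, E. Hüllermeier. Credal self-supervised learning. *NeurIPS*, 2021.

R. Nasser, S. Tiegel. Optimal SQ lower bounds for learning halfspaces with Massart noise. *COLT*, 2022.

D. Newman. Rational approximation to $|x|$. *Michigan Math. J.*, 1964.

S. Shalev-Shwartz, O. Shamir, K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM J. Comput.*, 2011.

K. Sohn et al. FixMatch: Simplifying semi-supervised learning with consistency and confidence. *NeurIPS*, 2020.

V. Vovk. Conditional validity of inductive conformal predictors. *Machine Learning*, 2013.

C. Wei, K. Shen, Y. Chen, T. Ma. Theoretical analysis of self-training with deep networks on unlabeled data. *ICLR*, 2021.

## Appendix A. Certified Credal Self-Training: Theoretical Results

### A.1. Proof of Theorem 1

The proof rests on three lemmas:

1. Representation: $h^*$ is approximated by ratios of quadratic forms in $\psi$.
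2. Certificate: the loss (3) has a small minimum.
3. Interpolation: the scores (4) propagate along edges and cannot all be large.

For an $N\times N$ matrix $A$, we write $A[x]=\psi(x)^\top A\psi(x)$.

**Lemma 5 (Representation).** *Let $h^*$ be an $(s,\gamma)$-classifier. There are positive semidefinite matrices $A_y$, $y\in\mathcal Y$, whose sum $B$ satisfies $\beta I\preceq B\preceq I$ and*
$$A_{h^*(x)}[x]\ge(1-\theta)B[x]\quad\text{for all }x\in\mathcal X.$$

*Proof.* Let $p(t)=\prod_{l=0}^L(t+2^{-l})^b$. For $t\in[\gamma,1]$, there is an $l\le L$ with $2^{-l}\le t\le2^{1-l}$. For this $l$, the ratio $|2^{-l}-t|/(2^{-l}+t)$ is at most $1/3$, and for every other $l$ it is at most one. Hence
$$p(-t)^2\le9^{-b}p(t)^2\quad\text{for }t\in[\gamma,1].\tag{5}$$

Fix $x$, put $t_i=\langle w_i,x\rangle$, and let $q_z(x)=\prod_ip(z_it_i)$ for $z\in\{\pm1\}^s$. Then
$$\sum_zq_z(x)^2=\prod_i\big(p(t_i)^2+p(-t_i)^2\big)\ge p(0)^{2s}=2^{-DL}.$$
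Draw $z$ with probability proportional to $q_z(x)^2$. By (5), each event $z_it_i\le-\gamma$ has probability at most $9^{-b}$. So $F(z)=h^*(x)$ with probability at least $1-s9^{-b}\ge1-\theta/2$.

The polynomial $q_z$ is a product of $D$ factors $\langle(z_iw_i,2^{-l}),(x,1)\rangle$. Let $v_z$ be the tensor product of the corresponding vectors $(z_iw_i,2^{-l})/\sqrt2$. Then
$$\|v_z\|\le1,\qquad\langle v_z,\psi(x)\rangle=\frac{q_z(x)}{(\sqrt2\,\|(x,1)\|)^D},$$
and the denominator is at most $2^D$. Put $A_y^0=2^{-s}\sum_{z:F(z)=y}v_zv_z^\top$ and $B^0=\sum_yA^0_y$. Using $s\le D$, we obtain
$$B^0\preceq I,\qquad B^0[x]\ge\beta_0:=2^{-D(L+3)},\qquad A^0_{h^*(x)}[x]\ge(1-\theta/2)B^0[x].$$

Finally, let $A_y=\frac12\big(A^0_y+\frac{\theta\beta_0}{2K}I\big)$. Then $\beta I\preceq B\preceq I$, and
$$\frac{A_{h^*(x)}[x]}{B[x]}\ge\frac{1-\theta/2}{1+\theta/2}\ge1-\theta.\qquad\blacksquare$$

The ratios $r_y(x)=A_y[x]/B[x]$ are nearly constant on each class. The next lemma telescopes them along the legs of the star and clears the denominators.

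**Lemma 6 (Certificate).** *There is a $G^*$ with $\|G^*\|\le\Lambda$ and $\mathcal L(G^*)\le\alpha/(\theta^2\beta^m)$.*

*Proof.* Let $\mathbf B=B^{\otimes m}$. Let $\mathbf A_{y,j}$ be the same product with the factor at node $(y,j)$ replaced by $A_y$, and let $\mathbf A_{y,-1}=0$. Define
$$G^*_{y,j}=\frac{2\theta\mathbf B+\mathbf A_{y,j-1}-\mathbf A_{y,j}}{\theta\beta^m}.$$
Each of these $J$ matrices has size $N^m$ and operator norm at most $2/(\theta\beta^m)$. This gives $\|G^*\|\le\Lambda$.

All nodes $(y,R)$ coincide, so $\sum_y\mathbf A_{y,R}=\mathbf B$. Since $2\theta J=1/2$,
$$\sum_{y,j}G^*_{y,j}=-\frac{\mathbf B}{2\theta\beta^m}\preceq-2JI.$$
The last term of (3) therefore vanishes.

By Lemma 5, $r_y(x)$ lies in $[1-\theta,1]$ if $y=h^*(x)$, and in $[0,\theta]$ otherwise. For $y\ne h^*(x)$, we get
$$G^*_{y,0}[x]=\frac{B[x]\,(2\theta-r_y(x))}{\theta\beta^m}\,B^{\otimes(m-1)}\succeq I.$$
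For $h^*(x)=h^*(x')$ and $j\ge1$, we get
$$G^*_{y,j}[x,x']=\frac{B[x]B[x']\,(2\theta+r_y(x)-r_y(x'))}{\theta\beta^m}\,B^{\otimes(m-2)}\succeq I.$$
Thus each of the $J$ integrands in (3) vanishes outside an event of probability at most $\alpha$. On that event, it is at most $3/(\theta\beta^m)$. The claim follows from $J=1/(4\theta)$. $\blacksquare$

**Lemma 7 (Interpolation).** *For every $G$, all $x,x'$, all $y$ and all $1\le j\le R$,*
$$\sigma_{y,j}(x')\ge\sigma_{y,j-1}(x)+\lambda_{\min}\big(G_{y,j}[x,x']\big),\tag{6}$$
$$\sum_y\sigma_{y,R}(x)\le\lambda_{\max}\Big(\sum_{y,i}G_{y,i}\Big).\tag{7}$$

*Proof.* Contractions on disjoint sets of nodes commute. Moreover, $\lambda_{\min}(W)$ is the minimum of $\operatorname{tr}(W\rho)$ over all states $\rho$, and a tensor product of states is a state. Hence a contraction never decreases the smallest eigenvalue.

For (6), let $\rho$ attain $\sigma_{y,j-1}(x)$. Use $\rho'=\rho\otimes\psi(x)\psi(x)^\top$ in the definition of $\sigma_{y,j}(x')$. The resulting matrix is
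$$\sum_{i\le j}G_{y,i}[\rho',x']=\Big(\sum_{i\le j-1}G_{y,i}[\rho,x]\Big)[x']+\big(G_{y,j}[x,x']\big)[\rho].$$
The smallest eigenvalue of the first summand is at least $\sigma_{y,j-1}(x)$. That of the second is at least $\lambda_{\min}(G_{y,j}[x,x'])$.

For (7), let $\rho_y$ attain $\sigma_{y,R}(x)$. These states live on disjoint sets of nodes, which cover the star except for its center. Placing $x$ at the center gives a state $\omega=\bigotimes_y\rho_y\otimes\psi(x)\psi(x)^\top$ on all nodes. For each $y$, we have
$$\operatorname{tr}\Big(\omega\sum_iG_{y,i}\Big)\ge\sigma_{y,R}(x).$$
Summing over $y$ proves (7). $\blacksquare$

*Proof of Theorem 1.* By (2), $\log(N/\beta)=O(D\log(2d/\gamma))$. Consequently $N^m$, $\beta^{-m}$, $J$ and $\Lambda$ are all $M^{O(1)}$. For a suitable $c_1$, Lemma 6 gives $\mathcal L(G^*)\le\eta/2$. The matrices found in Step 2 then satisfy $\mathcal L(G)\le\eta$.

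If $y\in\Gamma_0(x)\setminus\Gamma(x)$, then $y\notin\Gamma(x)$ and $\lambda_{\min}(G_{y,0}[x])<0$. If $y\in\Gamma_j(x')\setminus\Gamma_{j-1}(x)$, then (6) gives $\lambda_{\min}(G_{y,j}[x,x'])<0$. In both cases, the corresponding integrand in (3) exceeds one. Hence $\sum_{y,j}\eta_{y,j}\le\eta$.

The last term of (3) is at most $1/2$. By (7), we have $\min_y\sigma_{y,R}(x)\le-1+1/(2K)\le-3/4$ for every $x$. The label chosen in Step 3 thus has score at most $-1/4$ and belongs to $\Gamma_R(x)$. The resource bounds are shown in Section A.2. $\blacksquare$

### A.2. Complexity

The loss is $2\sqrt J$-Lipschitz in the Frobenius norm. A subgradient of an active hinge term is $-uu^\top$. Here $u$ is the tensor product of the placed feature vectors with a unit eigenvector for the smallest eigenvalue of the contraction. Its entries lie in $[-1,1]$, so each entry of its expectation is one statistical query. The last term of (3) needs no data.

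Suppose that the subgradients are known up to an error of norm $\varepsilon_0\le1$. After $T$ projected steps, the average iterate has excess loss at most
$$\Lambda(2\sqrt J+1)/\sqrt T+2\Lambda\varepsilon_0,$$
by the standard regret bound (cf. Feldman et al., 2017). Using unit vectors whose Rayleigh quotients are within $\varepsilon_1$ of the extreme eigenvalues adds at most $(J+1)\varepsilon_1$. The total is at most $\eta/2$ for $T$, $1/\varepsilon_0$ and $1/\varepsilon_1$ polynomial in $M/\eta$.

Each step makes at most $JN^{2m}$ queries of tolerance $\varepsilon_0/\sqrt{JN^{2m}}$. By Hoeffding's inequality and a union bound, $(M/\eta)^{O(1)}\log(1/\zeta)$ fresh pairs answer all queries with probability at least $1-\zeta$.

A score (4) maximizes a concave, $M^{O(1)}$-Lipschitz function over states of size $M^{O(1)}$. The same method computes it to within $1/4$ in $M^{O(1)}$ operations.

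### A.3. Proof of Theorem 2

We work on the event of Theorem 1. Since $\hat h(x)\in\Gamma_R(x)$, a mistake at $x$ requires a wrong label in $\Gamma_R(x)$.

(a) Suppose that $y\notin\Gamma(X_0)$ and $y\in\Gamma_R(X_R)$. Then one of the events defining $\eta_{y,0},\dots,\eta_{y,R}$ occurs along the chain. Conditioning on $X_R$ gives
$$\sum_y\mathbb E_\mu\big[H_y(x)\,\mathbb 1(y\in\Gamma_R(x))\big]\le\eta.$$
At a misclassified $\lambda$-resolved point, the sum of the integrands is at least $\lambda$. This proves (a).

(b) Fix a class $C$ of mass $p$ and a label $y$ that is wrong on $C$. Let $S_j=\{x\in C:y\notin\Gamma_j(x)\}$ and $t_j=\mu(S_j)/p$. Then $t_0\ge\kappa-\eta_{y,0}/p$. The definition of $\bar P$ gives
$$\mu(S_{j-1}\setminus S_j)+P\big(S_{j-1}\times(C\setminus S_j)\big)\le2\eta_{y,j}.$$
Moreover,
$$\mu(S_j\setminus S_{j-1})\ge P\big(S_{j-1}\times(C\setminus S_{j-1})\big)-P\big(S_{j-1}\times(C\setminus S_j)\big).$$
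Together with (1), these inequalities yield
$$t_j\ge\Phi(t_{j-1})-2\eta_{y,j}/p,\qquad\text{where }\Phi(t)=t+\phi\,t(1-t).$$

The map $\Phi:[0,1]\to[0,1]$ is increasing and 2-Lipschitz. By induction, its $R$-fold iterate satisfies
$$t_R\ge\Phi^R(\kappa)-2^{R+1}\sum_j\eta_{y,j}/p.$$
For $t<1$, each application of $\Phi$ multiplies the odds $t/(1-t)$ by $1+\phi/(1-\phi t)\ge1+\phi\ge2^\phi$. Therefore $1-\Phi^R(\kappa)\le2^{-\phi R}/\kappa\le\varepsilon/(2K)$. Summing $p(1-t_R)$ over all classes and wrong labels gives
$$\mathrm{err}(\hat h)\le\varepsilon/2+K2^{R+1}\eta=\varepsilon.$$
Finally, $1/\varepsilon\le2^R$ implies $1/\eta\le M^{O(1)}$, which gives the stated cost. $\blacksquare$

## Appendix B. Lower Bounds: Theoretical Results

### B.1. A Hidden Perturbation

Let $a$ and $a'$ be independent with the uniform law $U$ on $\{0,1\}^{n\times2}$. For a uniform key $k\in\{1,2\}^n$, put $w_k(a)=\sum_ia_{i,k_i}$. Let $\xi=10^{-4}$, let $\omega$ be uniform on $[\xi,1-\xi]$, and define
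$$f(t)=\mathbb E\,e^{2\pi\mathrm i\omega t}\quad\text{for }t\in\mathbb Z.$$
This function is real by symmetry, and $f(0)=1$. For $t\ne0$, the integral over the whole of $[0,1]$ vanishes, so
$$|f(t)|\le2\xi/(1-2\xi)\le3\cdot10^{-4}.$$
Put $c_0=-\ln\cos(\pi\xi/2)$ and $c=c_0/3$.

**Lemma 8 (Hiding).** *For every integer $t$ and all functions $q$ and $g_k$ bounded by one in absolute value,*
$$\mathbb E_k\big|\mathbb E_{a,a'}\,q(a,a')\,f(w_k(a)-t)\,g_k(a')\big|\le e^{-c_0n}.$$

*Proof.* Let $F_k(a,a')=f(w_k(a)-t)g_k(a')$. Suppose that $k$ and $k'$ differ in $r$ positions. Then $w_k$ contains $r$ bits on which $F_{k'}$ does not depend. For fixed $\omega$, averaging over each of these bits contributes a factor of modulus $|\cos\pi\omega|\le\cos\pi\xi$. Hence $|\langle F_k,F_{k'}\rangle|\le(\cos\pi\xi)^r$. For independent keys,
$$\mathbb E_{k,k'}|\langle F_k,F_{k'}\rangle|\le\Big(\frac{1+\cos\pi\xi}2\Big)^n=e^{-2c_0n}.$$
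Let $\varsigma_k$ be the sign of $\langle q,F_k\rangle$. By the Cauchy–Schwarz inequality,
$$\mathbb E_k|\langle q,F_k\rangle|\le\|\mathbb E_k\varsigma_kF_k\|_2\le e^{-c_0n}.\qquad\blacksquare$$

**Lemma 9 (Simulation).** *Let the labeler be independent of $k$. Suppose that some distribution $P_0$ satisfies $\mathbb E_k|P_k(q)-P_0(q)|=O(e^{-c_0n})$, uniformly over queries $q$. Consider a learner with at most $e^{cn}$ queries of tolerance $e^{-cn}$. For a suitable oracle, its output equals, with probability $1-o(1)$, a classifier $\hat h_0$ that is independent of $k$.*

*Proof.* Let the oracle answer $P_0(q)$ whenever this is within tolerance, and $P_k(q)$ otherwise. Let $\hat h_0$ be the output when all answers are $P_0(q)$. Given the learner's coins, the queries of that run are fixed. By Markov's inequality and a union bound, the two runs differ with probability $O(e^{2cn-c_0n})=o(1)$. $\blacksquare$

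### B.2. Proof of Theorem 3

**Construction.** Instances are pairs $(a,l)$ with a level $l\in\{0,\dots,n+1\}$. The label $h_k(a,l)$ is positive exactly if $l\le w_k(a)$. Level $0$ is thus always positive and level $n+1$ always negative. The labeler gives the correct singleton on these two end levels and is vacuous elsewhere.

We embed $(a,l)$ as $(a,l/\sqrt n,1)/\sqrt{7n}$, which lies in the unit ball. The form $w_k(a)-l+1/2$ has magnitude at least $1/2$. Its coefficient vector with respect to $(a,l/\sqrt n,1)$ has norm at most $\sqrt{3n}$. The margin is therefore at least $1/(10n)$.

The distribution $P_k$ is the normalized sum of the following measures.

- *Links.* For each $l\le n$, take the pair $\{(a,l),(a,l+1)\}$ in random order, with density $1-f(w_k(a)-l)$ relative to $U$.
- *End pairs.* For each end level $l$, take the pair $((a,l),(a',l))$, with density $n$ relative to $U\otimes U$.

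The only link at which the label changes has $l=w_k(a)$, and its density is zero. Hence $\alpha=0$. All other links have density in $[2/3,4/3]$, so the normalizing constant $Z$ lies in $[2n,5n]$.

**Expansion.** Fix a class $C$. Before normalization, each $a$ contributes density $n$ to the first marginal on $C$ through end pairs, and at most $4n/3$ through links. So $\kappa\ge3/7$, and under $\mu(\cdot\mid C)$ the component $a$ has density at most $7/3$ relative to $U$.

Let $S\subseteq C$ and $t=\mu(S\mid C)$. For uniform $a$, let $n_S$ be the expected number of links within $C$ that have exactly one endpoint in $S$. Let $p_S$ be the probability that a uniform end pair in $C$ has exactly one endpoint in $S$. Then
$$2Z\,P_k\big(S\times(C\setminus S)\big)\ge\tfrac23n_S+np_S.$$
Connect two independent points from $\mu(\cdot\mid C)$ by following links to the end level and using one end pair. If exactly one of the points lies in $S$, some step crosses the boundary of $S$. Therefore
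$$2t(1-t)\le\tfrac{14}3n_S+\tfrac{49}9p_S\le14Z\,P_k\big(S\times(C\setminus S)\big).$$
This proves (1) with $\phi=1/(35n)$.

**Hardness.** Let $P_0$ be the same construction with $f$ replaced by zero, and let $\Delta_k$ be the signed measure formed by the terms $f(w_k(a)-l)$. Then
$$P_k(q)-P_0(q)=\big(\Delta_k(1)P_0(q)-\Delta_k(q)\big)/Z.$$
Lemma 8 gives $\mathbb E_k|\Delta_k(q)|\le(n+1)e^{-c_0n}$, so Lemma 9 applies.

Each $(a,l)$ with $1\le l\le n$ lies on a link of density at least $2/3$. It therefore has mass at least $U(a)/(15n)$ under every key. For $k\ne k'$,
$$\sum_{l=1}^nU\big(h_k(a,l)\ne h_{k'}(a,l)\big)=\mathbb E|w_k-w_{k'}|\ge\tfrac12.$$
By the triangle inequality, a fixed classifier has error below $1/(60n)$ for at most one key. For $\hat h_0$, this happens with probability at most $2^{-n}$. $\blacksquare$

### B.3. Proof of Theorem 4

**Construction.** Instances are pairs $(z,a)$, where $z\in\{+,-\}$ is a pseudo-label. The true label is positive exactly if $w_k(a)=t_0:=\lfloor n/2\rfloor$. It is the sign of $\frac12-(w_k(a)-t_0)^2$. This expression is linear in $(a,1)^{\otimes2}$, with coefficient norm $O(n^2)$ and feature norm $O(n)$. Appending $z$ as a coordinate and normalizing gives $d=\Theta(n^2)$ and $\gamma=\Omega(n^{-3})$. We set $\pi_x(z)=1$ and $\pi_x(-z)=\delta$, so that $\Gamma(x)=\{z\}$.

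Under a base law $\nu$, let $a$ be uniform and, independently, $z=+$ with probability $\delta/2$. Put
$$f_k=f(w_k-t_0),\qquad\chi=\mathbb 1(w_k=t_0),\qquad g=1-f_k,\qquad r=\chi-f_k.$$
Let $P_k$ have density $1/Z$ times
$$g(a)g(a')+\mathbb 1(z=z'=+)\big(\chi(a)\chi(a')-r(a)r(a')\big)\tag{8}$$
relative to $P_0=\nu\otimes\nu$, where $Z$ normalizes.

On positive instances, $g=r=0$. On negative instances, $|g-1|=|r|\le3\cdot10^{-4}$. Hence (8) vanishes on pairs with different labels and equals $\mathbb 1(z=z'=+)$ on positive pairs. On negative pairs, it lies in $[1-\iota,1+\iota]$ with $\iota=10^{-3}$.

**Expansion and validity.** In the positive class, the views are i.i.d., so (1) holds with $\phi=1$. In the negative class, the bounds on (8) give (1) with $\phi=(1-\iota)^2/(1+\iota)^2\ge0.99$.

Positive instances always have $z=+$. Negative instances have $z=+$ with probability at most $\frac{1+\iota}{1-\iota}\cdot\frac\delta2\le\delta$. This proves (a) and $\kappa\ge1/2$.

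**Hardness.** Subtracting one from (8) leaves
$$-f_k\otimes1-g\otimes f_k+\mathbb 1(z=z'=+)\,(f_k\otimes\chi+r\otimes f_k).$$
By Lemma 8, the integral of any query against this function has expected magnitude at most $5e^{-c_0n}$. Since $Z$ does not depend on $k$, it follows that $|Z-1|\le5e^{-c_0n}$, and Lemma 9 applies.

Let $u=\mathbb E\chi$, so that $u=\Theta(n^{-1/2})$ and $u\le1/2$. The positive class has mass $\tau=(\delta u/2)^2/Z$, which proves (b).

Let $I(a)$ indicate that $\hat h_0(+,a)$ is positive, and put $v=\mathbb E[I(1-\chi)]$. The false positives of $\hat h_0$ have mass at least
$$(1-\iota)\frac\delta2(1-u)\frac vZ\ge\frac{\delta v}{5Z}.$$
Since $\chi=f_k+r$, its true positives have mass
$$\frac\tau u\,\mathbb E[I\chi]\le\frac\tau u\big(|\mathbb E[If_k]|+\iota v\big)\le\frac\tau u|\mathbb E[If_k]|+\frac{\delta v}{5Z}.$$
The error equals $\tau$ minus the true positives plus the false positives. It is therefore at least $\tau\big(1-|\mathbb E[If_k]|/u\big)$. As $I$ is independent of $k$, Lemma 8 and Markov's inequality give $|\mathbb E[If_k]|\le u/n$ with probability $1-o(1)$. This proves (c). $\blacksquare$
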